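# Scoring Rules Comparable to Maximum Likelihood: A Sharp Dimension Bound Attained Only by the Bingham Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local and homogeneous proper scoring rules allow estimation without normalizing constants. We ask when one of the 2-local rules of Takasu, Yano and Komaki stays within a constant factor of maximum likelihood over an entire exponential family. For families defined by an analytic immersion of a compact $n$-dimensional manifold, we prove that no such rule exists if there are more than $n(n+3)/2$ parameters. The bound is sharp, and for $n\ge2$ it is attained only by the Bingham model, up to a change of variables and of the base measure. For the Bingham model, the asymptotic risk of score matching is at most $1+C/n$ times that of maximum likelihood at every parameter. For the Fisher–Bingham model, the risk ratio is unbounded for every rule in the class.

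## 1 Introduction

Let $\mathcal X$ be the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$ or, more generally, a compact $n$-dimensional manifold. We study estimation in an exponential family

$$p_\theta(x)=\frac{p_0(x)}{c(\theta)}\exp\{\theta^\top T(x)\},\qquad\theta\in\mathbb R^d. \tag{1}$$

The principal example is the Fisher–Bingham model on $\mathbb S^n$, with density proportional to $\exp(a^\top x+x^\top Ax)$. It contains the von Mises–Fisher model ($A=0$) and the Bingham model ($a=0$).

Score matching [6] and other homogeneous local scoring rules [4, 14] avoid the computation of $c(\theta)$. Takasu, Yano and Komaki [15] constructed such a rule $S_f$ on the sphere from each function $f(x,z)$ that is strictly concave in $z$. They simulated one Fisher–Bingham distribution, with $a=0$ known, and obtained squared errors between about 105% and 113% of that of maximum likelihood. This suggests asking for which models $f$ can be chosen so that the loss of efficiency is bounded over the whole parameter space.

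Earlier efficiency results mostly treat a given rule. Mardia et al. [10] computed the efficiency of score matching for the von Mises distribution. Wenliang and Kanagawa [16] observed that score matching is insensitive to the weights of separated modes. Koehler et al. [7] bounded its variance through Poincaré constants, and proved that it becomes inefficient when a statistic describing a sparse cut is added to the model. Pabbaraju et al. [13] obtained bounds for polynomial families that depend on the size of the parameter. Nagai and Yano [11, 12] characterized exact efficiency at a given parameter for a class of rules containing $S_f$. They also showed that a well-chosen $f$ is fully efficient for smooth strictly log-concave location models on Euclidean space. These results leave open whether a well-chosen $f$ can always keep the loss bounded.

We show that the dimension of $\mathcal X$ imposes a limit. If $d>n(n+3)/2$, every rule $S_f$ has an unbounded loss (Theorem 1). The function $f$ may be designed for the model and may grow arbitrarily fast. The Bingham model has exactly $n(n+3)/2$ parameters, and on it the risk ratio of score matching is at most $1+C/n$, uniformly in the parameter (Theorem 2). For $n\ge2$, essentially no other model attains the bound (Theorem 3). As a consequence, the von Mises–Fisher and Bingham models are the only orthogonally-invariant exponential families on $\mathbb S^n$, $n\ge2$, for which the loss can be bounded (Theorem 4).

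The geometric side of the argument is inspired by the theory of tight immersions. There, $n(n+3)/2$ is Kuiper's bound on the ambient dimension [8], and the extremal case is the Veronese embedding, by the theorem of Little and Pohl [9]. We use Kuiper's idea of counting second derivatives. Our main task is to derive a form of tightness from statistical efficiency. We obtain it only near one point, so we also prove the rigidity statement that we need.

Section 2 fixes the setting. Section 3 proves the dimension bound, Section 4 treats the Bingham model, and Section 5 determines the extremal and the invariant models. Section 6 gives concluding remarks. Three auxiliary lemmas are proved in Appendix A.

## 2 Preparation

### 2.1 Models and scoring rules

Throughout, $\mathcal X$ is a compact connected real-analytic manifold without boundary, with a smooth Riemannian metric and volume measure $\mu$. In (1), $p_0$ is smooth and positive, $T:\mathcal X\to\mathbb R^d$ is a real-analytic immersion, and $1,T_1,\dots,T_d$ are linearly independent. We write $\mathcal V$ for their span. The three models named above satisfy these assumptions.

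When additive constants do not matter, we identify a function $w^\top T+\text{const}\in\mathcal V$ with the vector $w\in\mathbb R^d$. Thus $|w|$ is the norm of this vector, and $P_w$ is the distribution with parameter $w$.

Let $f(x,z)$ be a function on the tangent bundle that is strictly concave and twice continuously differentiable in $z$. We assume that its $z$-gradient $\nabla_2f$ is differentiable and that

$$W(x,z):=-\nabla_2^2f(x,z)$$

is continuous in $(x,z)$. With $z(x)=\nabla\log q(x)$, the rule of [15, equations (6) and (10)] has the intrinsic form

$$S_f(x,Q)=f(x,z(x))-\langle z(x),\nabla_2f(x,z(x))\rangle-\operatorname{div}\{\nabla_2f(\cdot,z(\cdot))\}(x).$$

The Hyvärinen rule corresponds to $f=-|z|^2/2$. Quadratic forms with $x$-dependent coefficients give the weighted versions in [1].

The class does not depend on the metric. Indeed, a change of metric transforms $\nabla\log q(x)$ by an invertible affine map, which can be absorbed into $f$.

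### 2.2 Relative efficiency

Fix $\theta$. For $w\in\mathcal V$ and $h\in C^1(\mathcal X)$, define

$$I(w)=\operatorname{Var}_\theta(w),\qquad H(w,h)=E_\theta\langle W(x,\nabla\log p_\theta)\nabla w,\nabla h\rangle,\qquad J(w)=\sup_h\frac{H(w,h)^2}{\operatorname{Var}_\theta(h)},$$

where the supremum is over nonconstant $h$. We use the same letters for the corresponding $d\times d$ matrices.

If $f$ is $C^3$, the derivative of $-S_f(x,P_\theta)$ in the direction $w$ is

$$\psi_w=-p_\theta^{-1}\operatorname{div}(p_\theta W\nabla w).$$

Integration by parts gives $H(w,h)=E_\theta[\psi_wh]$ and $J(w)=E_\theta\psi_w^2$. Hence $\Sigma=H^{-1}JH^{-1}$ is the usual asymptotic covariance of the minimum score estimator, while that of maximum likelihood is $I^{-1}$. Defining $J$ by a supremum avoids third derivatives of $f$. When $J$ is finite, it is a quadratic form by the Riesz representation theorem.

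**Definition 1.** The *relative efficiency* $e_f(\theta)$ is the largest number $e$ with $e\Sigma\preceq I^{-1}$. It is zero if $H$ is singular or $J$ is not finite. The rule $S_f$ is *comparable to maximum likelihood*, or simply *comparable*, if

$$\liminf_{|\theta|\to\infty}e_f(\theta)>0.$$

The ratio of the asymptotic Kullback–Leibler risks of the two estimators is $\operatorname{tr}(I\Sigma)/d$. It lies between $1/(de_f)$ and $1/e_f$, so it is unbounded for a rule that is not comparable.

For $e=e_f(\theta)>0$, the inequality $e\Sigma\preceq I^{-1}$ is equivalent to $eJ\preceq HI^{-1}H$, and also to $eI\preceq HJ^{-1}H$. These read

$$eJ(w)\le\max_{v\ne0}\frac{H(w,v)^2}{I(v)}\qquad(w\in\mathbb R^d), \tag{2}$$

$$eI(v)\le\max_{w\ne0}\frac{H(w,v)^2}{J(w)}\qquad(v\in\mathbb R^d). \tag{3}$$

### 2.3 Coordinates around a mode

We write $B(\eta,s)$ for a ball in $\mathbb R^n$. In this subsection and in Section 3, $c$ and $C$ are positive constants that may depend on the model, on $f$ and on other fixed choices. They never depend on the large parameters $\kappa$ and $R$.

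**Definition 2.** A *peak* consists of functions $g\in\mathcal V$ and $y\in\mathcal V^n$ and an open set $\mathcal U\subset\mathcal X$ with the following properties.

1. The set $\mathcal U$ has finitely many components, and $y$ maps each of them diffeomorphically onto a ball $B(0,4r)$. On $\mathcal U$ we have $T=\tau(y)$ for a single analytic map $\tau$.
2. The function $g$ vanishes at the points of $\mathcal U$ where $y=0$ and is negative everywhere else. Its Hessian with respect to $y$ at $0$ is $-\mathrm{Id}$.

Several components are allowed because $T$ need not be injective. On $\mathcal U$ we regard elements of $\mathcal V$ as functions of $y$, and $D$ denotes differentiation in $y$. Put

$$g_\eta=g-g(\eta)-Dg(\eta)^\top(y-\eta)\in\mathcal V.$$

**Lemma 1.** *A peak exists. For any peak, after decreasing $r$, we have $\|D^2g+\mathrm{Id}\|\le1/2$ on $\mathcal U$ and, uniformly in $|\eta|\le3r$,*

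$$g_\eta\le-c|T-\tau(\eta)|^2\ \text{ on }\mathcal X,\qquad|T-\tau(\eta)|\asymp|y-\eta|\ \text{ on }\mathcal U,\qquad|T-\tau(\eta)|\ge c\ \text{ off }\mathcal U.$$

We always decrease $r$ in this way. Let $\omega$ be the density of $p_0\,d\mu$ with respect to $dy$ on each component of $\mathcal U$. For $\zeta\in\mathbb R^n$, define

$$K^{ab}(y,\zeta)=\sum_{x\in\mathcal U:\,y(x)=y}\omega(x)\Big\langle W\Big(x,\nabla\log p_0+\sum_j\zeta_j\nabla y^j\Big)\nabla y^a,\nabla y^b\Big\rangle.$$

The matrix $K$ is continuous and positive semidefinite. If $w$ and $h$ are functions of $y$ on $\mathcal U$, the contribution of $\mathcal U$ to $H(w,h)$ is

$$\frac1{Z_\theta}\int Dw^\top K(y,D\theta(y))\,Dh\;e^{\theta(y)}\,dy,\qquad Z_\theta=\int_{\mathcal X}e^{\theta}p_0\,d\mu. \tag{4}$$

**Lemma 2.** *(a) For each $y$, the matrix $K(y,\zeta)$ is positive definite for some $\zeta$.*

*(b) For $|\eta|\le3r$, all sufficiently small $s>0$ and all $w\in\mathcal V$,*

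$$\min_{a\in\mathbb R}\int_{B(\eta,s)}(w-a)^2dy\ge s^C|w|^2,\qquad\int_{B(\eta,s)}|Dw|^2dy\ge s^C|w|^2.$$

## 3 A bound on the number of parameters

In this section, we prove the following theorem.

**Theorem 1.** *If some rule $S_f$ is comparable to maximum likelihood, then $d\le n(n+3)/2$.*

It follows from the next proposition, which says that near a peak every local mode must be a global mode.

**Proposition 1.** *Suppose that some $S_f$ is comparable, and fix any peak. If $|\eta|<r$ and $u\in\mathcal V$ satisfies*

$$u(\eta)=0,\qquad Du(\eta)=0,\qquad D^2u(\eta)\preceq0,$$

*then $u\le0$ on all of $\mathcal X$.*

*Proof of Theorem 1, assuming Proposition 1.* If the 2-jet $(u(\eta),Du(\eta),D^2u(\eta))$ vanishes, the proposition applies to $u$ and to $-u$, so $u=0$. The 2-jet map is therefore injective on $\mathcal V$, and $d+1\le1+n+n(n+1)/2$. □

If the conclusion of Proposition 1 fails, the model contains distributions with modes separated by a valley of exponentially small probability. A rule might still detect the weights of these modes by making $W$ exponentially large in the valley. We first show that efficiency at the unimodal members of the same model forbids this. Put

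$$\Phi(s,R)=\int_{|y|\le s}\int_{|\zeta|\le R}\operatorname{tr}K(y,\zeta)\,d\zeta\,dy.$$

**Lemma 3.** *Suppose that $e_f(\theta)\ge|\theta|^{-3}$ for all large $|\theta|$. Then*

$$\Phi(r,R)\le\exp(C\sqrt R)\qquad(R\ge1). \tag{5}$$

*Proof.* Let $\theta=\kappa g_\eta$, with $|\eta|\le3r$ and $\kappa$ large. Then $|\theta|\asymp\kappa$ and $c\kappa^{-n/2}\le Z_\theta\le C$. Define

$$m(x)=\sum_{j=1}^d\langle W(x,\nabla\log p_\theta)\nabla T_j,\nabla T_j\rangle,$$

so that $\operatorname{tr}H=E_\theta m$. Lemma 2(b) with $s=\kappa^{-1/2}$ gives $I(v)\ge\kappa^{-C}|v|^2$. Since $|H(T_j,v)|\le|v|E_\theta m$, inequality (2) yields

$$J(T_j)^{1/2}\le\kappa^CE_\theta m. \tag{6}$$

First, we show that the measure $m\,dP_\theta$ is concentrated near $\eta$. Put $t=T-\tau(\eta)$ and $h_j=t_j\exp(\gamma\kappa|t|^2)$. For a small fixed $\gamma>0$, Lemma 1 gives $E_\theta h_j^2\le C/Z_\theta\le C\kappa^{n/2}$. With $\xi=\sum_jt_j\nabla T_j$, we have

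$$\sum_jH(T_j,h_j)=E_\theta\Big[e^{\gamma\kappa|t|^2}\big\{m+2\gamma\kappa\langle W\xi,\xi\rangle\big\}\Big]\ge E_\theta\big[e^{\gamma\kappa|t|^2}m\big].$$

By (6) and the definition of $J$, the left-hand side is at most $\kappa^CE_\theta m$.

Let $\rho=\kappa^{-1/3}$. Outside the set $\{x\in\mathcal U:|y-\eta|\le\rho\}$ we have $\kappa|t|^2\ge c\kappa^{1/3}$. Hence, for large $\kappa$, this set carries at least half of $E_\theta m$.

Now use (4). We have $D\tau^\top D\tau\asymp\mathrm{Id}$, and $-48\rho^2\le g_\eta\le0$ on $B(\eta,8\rho)$. Therefore

$$\int_{B(\eta,8\rho)}\operatorname{tr}K(y,\kappa Dg_\eta(y))\,dy\le Ce^{48\kappa\rho^2}\int_{B(\eta,\rho)}\operatorname{tr}K(y,\kappa Dg_\eta(y))\,dy. \tag{7}$$

Second, we average over $\eta$. For fixed $y$, consider the map

$$\eta\longmapsto\zeta=\kappa Dg_\eta(y)=\kappa\{Dg(y)-Dg(\eta)\}.$$

Its derivative is within $\kappa/2$ of $\kappa\,\mathrm{Id}$, so it is injective with Jacobian of order $\kappa^n$. The image of $B(y,8\rho)$ contains $B(0,4\kappa\rho)$, and the image of $B(y,\rho)$ lies in $B(0,2\kappa\rho)$.

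Let $s\le2r$, and integrate (7) over $|\eta|\le s+8\rho$. Fubini's theorem and this change of variables give

$$\Phi(s,4\kappa\rho)\le Ce^{48\kappa\rho^2}\,\Phi(s+9\rho,2\kappa\rho).$$

Writing $R=2\kappa\rho=2\kappa^{2/3}$, we obtain

$$\Phi(s,2R)\le e^{C\sqrt R}\,\Phi(s+13R^{-1/2},R)\qquad(s\le2r,\ R\ge R_0).$$

Increase $R_0$ so that $13\sum_{k\ge0}(2^kR_0)^{-1/2}\le r$. Iteration gives

$$\Phi(r,2^kR_0)\le\exp\big(C\sqrt{2^kR_0}\big)\,\Phi(2r,R_0).$$

The last factor is finite because $K$ is continuous. This proves (5). □

Fix $\eta$ and $\delta>0$ with $B(\eta,2\delta)\subset B(0,r)$, and put $\mathcal U_\delta=\{x\in\mathcal U:|y-\eta|<\delta\}$. Let $\chi:\mathcal X\to[0,1]$ be a smooth function that is $0$ on $\mathcal U_\delta$, is $1$ off $\mathcal U_{2\delta}$, and depends only on $y$ in $\mathcal U$. The next lemma shows that the estimating functions are almost uncorrelated with $\chi$.

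**Lemma 4.** *Assume (5). Let $u$, which may depend on $\kappa$, stay in a bounded subset of $\mathcal V$ and satisfy*

$$u(\eta)=0,\qquad Du(\eta)=0,\qquad D^2u\preceq-c\,\mathrm{Id}\ \text{ on }B(\eta,2\delta),\qquad P_{\kappa u}(\mathcal U_\delta)\ge1/3.$$

*For large $\kappa$, there is a parameter $\theta$ with $|\theta|\asymp\kappa$ such that, for all $v\in\mathcal V$ and $\beta\in\mathbb R$,*

$$e_f(\theta)\operatorname{Var}_{\kappa u}(v)\le CE_{\kappa u}(v-\beta\chi)^2+\beta^2e^{-c\kappa}. \tag{8}$$

*Proof.* By Fubini's theorem,

$$\int_{|b|\le1}\int_{|y|\le r}\operatorname{tr}K(y,\kappa Du(y)+b)\,dy\,db\le\Phi(r,C\kappa).$$

Choose $b$ for which the inner integral is at most $e^{C\sqrt\kappa}$, and put $\theta=\kappa u+b^\top(y-\eta)$. Then $|\theta|\asymp\kappa$, and $p_\theta/p_{\kappa u}$ is bounded above and below by positive constants.

The assumptions on $u$ give $c\kappa^{-n/2}\le Z_\theta\le C$. On the support of $D\chi$ we have $e^\theta\le Ce^{-c\kappa}$. Thus (4) implies

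$$|H(w,\chi)|\le e^{-c\kappa}|w|. \tag{9}$$

We also need a lower bound on $J$. By Lemma 2(a), $K\succeq c\,\mathrm{Id}$ in a neighborhood of some point $(\eta,\zeta_0)$. The strong concavity of $u$ shows that $D\theta(y_*)=\zeta_0$ for some $y_*$ with $|y_*-\eta|\le C/\kappa$. On a ball $B(y_*,c/\kappa)$ we then have $K(y,D\theta(y))\succeq c\,\mathrm{Id}$ and $e^\theta\ge c$. Lemma 2(b) gives $H(w,w)\ge\kappa^{-C}|w|^2$, and so

$$J(w)\ge H(w,w)^2/I(w)\ge\kappa^{-C}|w|^2. \tag{10}$$

Write $H(w,v)=H(w,v-\beta\chi)+\beta H(w,\chi)$. By (9) and (10),

$$\frac{H(w,v)^2}{J(w)}\le2E_\theta(v-\beta\chi)^2+\beta^2e^{-c\kappa}.$$

Inequality (3) and the bounds on $p_\theta/p_{\kappa u}$ now give (8). □

*Proof of Proposition 1.* Lemma 3 shows that (5) holds. Suppose that $u$ is positive somewhere. After adding a small positive multiple of $g_\eta$, we may also assume that $D^2u(\eta)$ is negative definite. Choose $\delta$ so that $D^2u\preceq-c\,\mathrm{Id}$ on $B(\eta,2\delta)$.

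Put $v=-g_\eta$. Then $0\le v\le C|y-\eta|^2$ on $\mathcal U_\delta$, and $v\ge c$ off $\mathcal U_\delta$. Choose $\sigma>0$ such that $u-\sigma v\le-1$ off $\mathcal U_\delta$. For $0\le t\le\sigma\kappa$, define

$$L_0(t)=\int_{\mathcal U_\delta}e^{\kappa u-tv}p_0\,d\mu,\qquad L_1(t)=\int_{\mathcal X\setminus\mathcal U_\delta}e^{\kappa u-tv}p_0\,d\mu.$$

The ratio $L_1/L_0$ is exponentially large at $t=0$ and exponentially small at $t=\sigma\kappa$. The derivative of its logarithm is bounded by $\max v$ in absolute value. There is therefore an interval of length at least $c\log\kappa$ on which

$$\kappa^{-1}\le L_1/L_0\le1.$$

Under $P_{\kappa u-tv}$, the conditional variance of $v$ given $\mathcal X\setminus\mathcal U_\delta$ equals $(\log L_1)''(t)$. Since $(\log L_1)'$ takes values in $[-\max v,0]$, this variance is at most $C/\log\kappa$ at some $t$ in the interval.

Fix this $t$ and work under $P_{\kappa u-tv}$. Let $\varepsilon\in[1/(2\kappa),1/2]$ be the probability of $\mathcal X\setminus\mathcal U_\delta$, and let $\beta\in[c,C]$ be the conditional mean of $v$ on that set. On $\mathcal U_{2\delta}$, the density is at most $C\kappa^{n/2}e^{-c\kappa|y-\eta|^2}$. Hence $E[v^2\mid\mathcal U_\delta]\le C\kappa^{-2}$, and $\mathcal U_{2\delta}\setminus\mathcal U_\delta$ has exponentially small probability. Consequently,

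$$E(v-\beta\chi)^2\le C\Big(\kappa^{-2}+\frac{\varepsilon}{\log\kappa}\Big),\qquad\operatorname{Var}(v)\ge\varepsilon(1-\varepsilon)\big(\beta-E[v\mid\mathcal U_\delta]\big)^2\ge c\varepsilon.$$

Apply Lemma 4 to $u-(t/\kappa)v$. It gives parameters with $|\theta|\asymp\kappa$ and $e_f(\theta)\le C/\log\kappa$. This contradicts comparability. □

From now on, points of $\mathbb S^n$ are written $x=(x_0,\dots,x_n)^\top$.

**Example 1** (The Fisher–Bingham model)**.** Here $d=n(n+3)/2+n+1$, so no rule is comparable. More precisely, every $f$ satisfies

$$\liminf_{|\theta|\to\infty}|\theta|^2e_f(\theta)<\infty.$$

This is immediate if the hypothesis of Lemma 3 fails. Otherwise, use the peak $g=x_0-1$, $y=(x_1,\dots,x_n)$, and apply Lemma 4 with $\eta=0$, $u=x_0^2-1$, $v=1-x_0$ and $\beta=2$. The distribution $P_{\kappa u}$ concentrates equally at the two poles. Thus $\operatorname{Var}_{\kappa u}(v)\to1$ and $E_{\kappa u}(v-2\chi)^2=O(\kappa^{-2})$, and (8) proves the claim.

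**Example 2** (Enlarging the von Mises–Fisher model on $\mathbb S^2$)**.** Suppose that $\mathcal V$ contains the affine functions and one further function $h$. Then no rule is comparable, even if $d=4$.

Indeed, the trace-free Riemannian Hessian of $h$ vanishes at some point, since otherwise its leading eigenspace would be a continuous line field on $\mathbb S^2$. At that point, $h$ has the same 2-jet as an affine function. As in Example 1, there is a peak at every point of the sphere. So the injectivity established in the proof of Theorem 1 fails.

## 4 The Hyvärinen rule for the Bingham model

In this section, we show that the bound of Theorem 1 is attained. The parameter is a symmetric matrix $A$ with trace zero, and traces of covariance matrices refer to the Frobenius norm, as in [15]. All constants in this section are absolute.

By orthogonal invariance, we may assume that the true distribution $P$ has density proportional to $e^{-U}$, where

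$$U=x^\top\Lambda x,\qquad\Lambda=\operatorname{diag}(0,\lambda_1,\dots,\lambda_n),\qquad\lambda_i\ge0.$$

Let $\|\cdot\|_q$ be the norm of $L^q(P)$. The following lemma is proved by comparing $P$ with a log-concave distribution.

**Lemma 5.** *For polynomials $F$ and $G$ in $(x_1,\dots,x_n)$ of degree at most four,*

$$\|F\|_4\le C\|F\|_1,\qquad\|FG\|_1\asymp\|F\|_1\|G\|_1.$$

*Moreover, $\|U-\bar U\|_4\le C\sqrt n$ for some number $\bar U$.*

**Theorem 2.** *For the Hyvärinen rule on the Bingham model, for every $n\ge1$ and every $A$,*

$$\frac{\operatorname{tr}(I\Sigma)}{d}\le1+\frac Cn,\qquad\frac{\operatorname{tr}\Sigma}{\operatorname{tr}I^{-1}}\le1+\frac Cn.$$

*Furthermore,*

$$\frac1{1+Cn}\le\inf_Ae_f(A)\le\frac2{n+1}.$$

Thus the Kullback–Leibler risk and the squared error are uniformly close to optimal in high dimensions, although an individual direction can lose a factor of order $n$.

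*Proof.* First, we bound the excess covariance. For $w=x^\top Bx$, we have $\nabla w=2(Bx-wx)$ and $\Delta w=2\operatorname{tr}B-2(n+1)w$. Therefore

$$\psi_w=2(n+1)w-2\operatorname{tr}B+4x^\top\Lambda Bx-4wU. \tag{11}$$

Write $w-Ew=F+x_0G$, where $F$ is quadratic and $G$ is linear in $(x_1,\dots,x_n)$. The two terms are orthogonal in $L^2(P)$. Lemma 5, applied to $F$ and to $x_0^2G^2$, gives $\|w-Ew\|_4\le CI(w)^{1/2}$.

The form $J-HI^{-1}H$ at $w$ is the squared $L^2(P)$ distance from $\psi_w$ to $\mathcal V$. By (11), it is at most

$$16\,\|(w-Ew)(U-\bar U)\|_2^2\le Cn\,I(w).$$

Hence

$$\Sigma\preceq I^{-1}+Cn\,H^{-1}IH^{-1}. \tag{12}$$

Second, we estimate $H$ and $I$. Put $s_i=x_i^2$ and $m_i=Es_i$, so that $\sum_im_i=1$. Lemma 5 gives $Es_is_j\asymp m_im_j$ for all $i,j$. By symmetry under sign changes, $I$, $H$ and $J$ are block diagonal. There is one scalar block for each $x_ix_j$ with $i<j$, and one block for the diagonal matrices.

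For $w=x_ix_j$, we have $I_{ij}=Es_is_j$ and

$$H_{ij}=m_i+m_j-4I_{ij}\ge E(s_i-s_j)^2.$$

Write $(x_i,x_j)=\varrho(\cos\varphi,\sin\varphi)$. Given the other coordinates, $2\varphi$ has density proportional to $e^{k\cos2\varphi}$ for some real $k$. The conditional mean of $\cos4\varphi$ is the ratio of the modified Bessel functions of orders two and zero at $k$, which is nonnegative. Thus

$$E(s_i-s_j)^2-4I_{ij}=E[\varrho^4\cos4\varphi]\ge0.$$

It follows that $H_{ij}\ge4I_{ij}$, and hence $H_{ij}\ge(m_i+m_j)/2$. We obtain

$$I_{ij}^2/H_{ij}^2\le Cm_im_j,\qquad I_{ij}/H_{ij}^2\le C. \tag{13}$$

For $w=\sum_ib_is_i$, where $b$ is defined up to a common additive constant,

$$H(w,w)=4\sum_{i<j}(b_i-b_j)^2Es_is_j\ge c\min_a\sum_im_i(b_i-a)^2.$$

Consequently, any positive semidefinite form $M$ on this block satisfies $\operatorname{tr}(H^{-1}M)\le C\sum_iM(s_i)/m_i$. Take $M=I$, for which $I(s_i)\le Cm_i^2$, and then take $M$ to be the squared Frobenius norm of the trace-free part. This gives

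$$\operatorname{tr}(H^{-1}I)\le C,\qquad\operatorname{tr}H^{-1}\le C\sum_im_i^{-1}\qquad\text{on the diagonal block}. \tag{14}$$

In particular, $I\preceq CH$ on this block.

We add the contributions of all blocks, using (13), (14) and $\sum_im_i^{-1}\ge(n+1)^2$:

$$\operatorname{tr}\{(H^{-1}I)^2\}\le C,\qquad\operatorname{tr}(H^{-1}IH^{-1})\le C\sum_im_i^{-1}.$$

The scalar blocks also give

$$\operatorname{tr}I^{-1}\ge c\sum_{i\ne j}(m_im_j)^{-1}\ge cn^2\sum_im_i^{-1}.$$

Together with (12), these estimates prove the bound on $\operatorname{tr}\Sigma$ and show that $\operatorname{tr}(I\Sigma)\le d+Cn$. Since $d=n(n+3)/2$, the first assertion follows. All eigenvalues of $I\Sigma$ are at least one, so the largest is at most $1+Cn$. This is the lower bound on $e_f$.

Finally, the upper bound is trivial for $n=1$. For $n\ge2$, take $\lambda_1=0$, $\lambda_2=\dots=\lambda_n=\lambda\to\infty$ and $w=x_0x_1$. Then $w=\frac12(1-U/\lambda)\sin2\varphi$, with $\varphi$ uniform and independent of $U$. The variable $U$ converges, with all its moments, to a gamma variable of shape $(n-1)/2$ and scale one.

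By (11), $\psi_w=w\{2(n+1)-4U\}$. The factor in braces has limiting mean $4$ and variance $8(n-1)$. The efficiency in this block therefore tends to $16/\{16+8(n-1)\}=2/(n+1)$. □

## 5 Extremal models and orthogonally-invariant models

In this section, we determine the cases of equality in Theorem 1.

**Theorem 3.** *Let $n\ge2$ and $d=n(n+3)/2$. A comparable rule $S_f$ exists if and only if there is a diffeomorphism from $\mathcal X$ to $\mathbb S^n$ or to $\mathbb{RP}^n=\mathbb S^n/\{\pm1\}$ under which $\mathcal V$ becomes the space of quadratic forms. In these coordinates, the densities are proportional to $p_0(x)\exp(x^\top Ax)$ for a smooth positive function $p_0$.*

*Proof.* For sufficiency, use the round metric and $f(x,z)=-|z|^2/\{2p_0(x)\}$. The form $H(w,h)$ is then a scalar multiple of the one in Section 4. All variances differ from those of the Bingham model by factors bounded in terms of $\max p_0/\min p_0$. By the definition of $J$ and the characterization (2), the relative efficiency also changes by a bounded factor. Theorem 2 applies.

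For necessity, fix a peak. By the proof of Theorem 1, the 2-jet map on $\mathcal V$ is bijective at each $|\eta|<r$. For $\xi\in\mathbb R^n$, let $u_{\eta,\xi}\in\mathcal V$ be the function with 2-jet $(0,0,\xi\xi^\top)$ at $\eta$. It is analytic in $\eta$ and quadratic in $\xi$. Proposition 1 gives

$$u_{\eta,\xi}\ge0\quad\text{on }\mathcal X. \tag{15}$$

*Step 1: for $\xi\ne0$, the function $u=u_{\eta,\xi}$ vanishes on a hypersurface through $\eta$.* Let $\dot u\in\mathcal V$ be the derivative of the map $(\eta,\xi)\mapsto u_{\eta,\xi}$ in a direction $(a,b)$. Differentiating the defining conditions shows that the 2-jet of $\dot u$ at $\eta$ is

$$\big(0,\ -(\xi^\top a)\xi,\ b\xi^\top+\xi b^\top-D^3u(\eta)[a,\cdot,\cdot]\big).$$

By (15), the cubic form $D^3u(\eta)$ vanishes on $\xi^\perp$. By polarization, for each $a\in\xi^\perp$ there is a unique $b$ for which the last entry is zero.

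The kernel of the derivative thus projects isomorphically onto $\xi^\perp$, and the map has constant rank $n+1$. Its level set through $(\eta,\xi)$ projects locally onto a hypersurface through $\eta$. Both $u$ and $Du$ vanish on this hypersurface.

*Step 2: the functions $u_{\eta,\xi}$ are squares.* Choose $\epsilon<r/4$ so small that

$$\|D^2u_{\eta,\xi}(y)-\xi\xi^\top\|\le1/10\qquad(|\eta|<\epsilon,\ |y|<4\epsilon,\ |\xi|=1),$$

and put $\Omega=B(0,\epsilon)$. Fix $\eta\in\Omega$ and a unit vector $\xi$. The cylinder

$$\{\eta+a+s\xi:\ a\perp\xi,\ |a|<2\epsilon,\ |s|\le2\epsilon\}$$

contains $\Omega$. On it, $\partial_su$ is strictly increasing in $s$ and has opposite signs at $s=\pm2\epsilon$. Its zero set is therefore a connected analytic graph $s=\phi(a)$.

By Step 1 and analyticity, $u$ vanishes on the whole graph. Taylor's formula shows that $u$ is $(s-\phi(a))^2$ times a positive analytic function. Hence, on $\Omega$,

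$$u_{\eta,\xi}=\tfrac12\ell_{\eta,\xi}^2,$$

where $\ell_{\eta,\xi}$ is analytic and its sign is fixed by $D\ell_{\eta,\xi}(\eta)=\xi$. We extend this definition to all $\xi$ by homogeneity.

We claim that $\ell_{\eta,\xi}$ is linear in $\xi$. Fix $y\in\Omega$ and omit $\eta$ from the notation. The function $\xi\mapsto\xi^\top Du_\xi(y)$ is continuous and odd, so it vanishes at a unit vector of every two-dimensional subspace. For that vector, $y$ lies on the graph above, and $u_\xi(y)=0$.

The positive semidefinite form $\xi\mapsto u_\xi(y)$ is therefore degenerate on every two-dimensional subspace. This means that

$$(u_{\xi+\xi'}-u_\xi-u_{\xi'})^2=4u_\xi u_{\xi'}=(\ell_\xi\ell_{\xi'})^2.$$

By analyticity, $u_{\xi+\xi'}=\frac12(\ell_\xi\pm\ell_{\xi'})^2$ with one sign throughout $\Omega$. Comparing derivatives at $\eta$ gives $\ell_{\xi+\xi'}=\ell_\xi+\ell_{\xi'}$.

*Step 3: the square roots span a space of dimension $n+1$.* Let $\mathcal E_\eta=\{\ell_{\eta,\xi}:\xi\in\mathbb R^n\}$. This is an $n$-dimensional space of functions on $\Omega$ vanishing at $\eta$. If $\ell\in\mathcal E_\eta$ vanishes at $\eta'\in\Omega$, then $\ell^2/2$ has the same 2-jet at $\eta'$ as $u_{\eta',D\ell(\eta')}$, so the two functions coincide. Hence

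$$\mathcal E_\eta\cap\mathcal E_{\eta'}=\{\ell\in\mathcal E_\eta:\ell(\eta')=0\}. \tag{16}$$

Choose $\eta,\eta'$ with $\mathcal E_\eta\ne\mathcal E_{\eta'}$. Their sum $\mathcal E$ has dimension $n+1$. Their intersection has dimension $n-1\ge1$, so it contains some $\ell_0\ne0$. Put $\Omega'=\{y\in\Omega:\ell_0(y)\ne0\}$.

For $\eta''\in\Omega'$, equation (16) shows that $\mathcal E_{\eta''}\cap\mathcal E_\eta$ and $\mathcal E_{\eta''}\cap\mathcal E_{\eta'}$ have dimension $n-1$. They are distinct, since otherwise both would equal $\mathcal E_\eta\cap\mathcal E_{\eta'}$ and contain $\ell_0$. They therefore span $\mathcal E_{\eta''}$, and

$$\mathcal E_{\eta''}=\{\ell\in\mathcal E:\ell(\eta'')=0\}.$$

Consequently, $\ell^2\in\mathcal V|_\Omega$ whenever $\ell\in\mathcal E$ has a zero in $\Omega'$. The elements having such a zero with nonzero gradient form a nonempty open subset of $\mathcal E$. The condition $\ell^2\in\mathcal V|_\Omega$ is polynomial in $\ell$, so it holds on all of $\mathcal E$.

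*Step 4: identification of the model.* Let $\ell_1,\dots,\ell_n$ be a basis of $\mathcal E_{\eta''}$. The products $\ell_i\ell_j$, $0\le i\le j\le n$, lie in $\mathcal V|_\Omega$ and have linearly independent 2-jets at $\eta''$. They are therefore the restrictions of a basis $Y_{ij}$ of $\mathcal V$.

By analyticity, the $2\times2$ minors of the symmetric matrix $Y=(Y_{ij})$ vanish on $\mathcal X$. Since $1\in\mathcal V$, there is a constant symmetric matrix $G$ with $\operatorname{tr}(GY)=1$. Thus $Y$ has rank one everywhere. Its range defines a smooth map $\pi:\mathcal X\to\mathbb{RP}^n$, and

$$Y=\frac{\pi\pi^\top}{\pi^\top G\pi}.$$

As $Y$ is an immersion, $\pi$ is a local diffeomorphism. By compactness, it is a covering of $\mathbb{RP}^n$, which identifies $\mathcal X$ with $\mathbb S^n$ or $\mathbb{RP}^n$.

Since $\pi$ is onto, the quadratic form $G$ has no nontrivial zero. It is positive definite because $\sum G_{ij}\ell_i\ell_j=1$ on $\Omega$. A linear change of coordinates makes $G$ the identity, and then $\mathcal V$ is the space of quadratic forms. □

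Theorems 1 and 2 also settle the question for all exponential families with the invariance assumed in Section 4 of [15]. Such families were studied by Beran [2].

**Theorem 4.** *Let $\mathcal X=\mathbb S^n$ with $n\ge2$, let $p_0=1$, and let $\mathcal V$ be invariant under orthogonal transformations. A comparable rule $S_f$ exists if and only if the model is the von Mises–Fisher model or the Bingham model. In both cases, the Hyvärinen rule is comparable.*

*Proof.* The space $\mathcal V$ is the sum of the constants and finitely many full spaces of spherical harmonics. The assumptions of Section 2.1 are automatic here. Indeed, $T$ is polynomial, and the kernel of its differential is invariant under the stabilizer of a point, so it is zero unless $T$ is constant.

The dimension of the space of harmonics of degree $k$ is strictly increasing in $k$ and equals $n(n+3)/2$ for $k=2$. Theorem 1 therefore leaves only degree one alone and degree two alone. The latter is covered by Theorem 2.

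For degree one, let the density be proportional to $e^{\kappa x_0}$. By symmetry, $I$, $H$ and $J$ are diagonal, and

$$\psi_{x_0}=nx_0-\kappa(1-x_0^2),\qquad\psi_{x_j}=x_j(n+\kappa x_0)\quad(j\ge1).$$

As $\kappa\to\infty$, the variable $\kappa(1-x_0)$ converges with all its moments to a gamma variable of shape $n/2$. Hence the correlation between $\psi_{x_j}$ and $x_j$ tends to one for every $j\ge0$, and $e_f\to1$. □

## 6 Conclusion

We have shown that the scoring rules $S_f$ can be uniformly comparable to maximum likelihood only on families with at most $n(n+3)/2$ parameters, the same number as in the $n$-dimensional normal model. For $n\ge2$, this limit characterizes the Bingham model up to a change of variables and of the base measure.

The experiments in [15] thus used a model of the largest size for which such a guarantee is possible. Theorem 2 provides the guarantee for that model. Example 1 shows that no choice of $f$ retains it when the linear parameter is also unknown.

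We have not classified the non-invariant models below the bound, and our results do not cover scoring rules of order higher than two.

## Appendix A

This appendix contains the proofs of Lemmas 1, 2 and 5.

### A.1 Proof of Lemma 1

Since $T$ is an immersion, Sard's theorem shows that $\theta^\top T$ is a Morse function for almost every $\theta$. These parameters form an open set. Among them, choose $\theta_0$ with the fewest global maximizers, say $x^{(1)},\dots,x^{(k)}$.

For $\theta$ near $\theta_0$, these points continue to nondegenerate local maximizers $x^{(i)}(\theta)$, and every global maximizer is among them. By the minimality of $k$, all of them are global maximizers. Differentiating the identity $\theta^\top T(x^{(i)}(\theta))=\theta^\top T(x^{(1)}(\theta))$ gives

$$T(x^{(i)}(\theta))=T(x^{(1)}(\theta)).$$

Each map $\theta\mapsto x^{(i)}(\theta)$ is a submersion. This follows by differentiating the critical point equation, since the Hessian is invertible and $dT$ is injective. Hence $T$ maps suitable neighborhoods of the points $x^{(i)}$ onto the same piece of an $n$-dimensional analytic submanifold.

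Take $g=\theta_0^\top T-\max\theta_0^\top T$. For $y$, take $n$ affine functions of $T$ that are coordinates on this submanifold, centered at the maximum and normalized so that $D^2g(0)=-\mathrm{Id}$. This is a peak.

Now let any peak be given. Shrink $\mathcal U$ so that $\tau$ is Lipschitz and $\|D^2g+\mathrm{Id}\|\le1/2$. On $\mathcal U$ we then have $g_\eta\le-|y-\eta|^2/4$. We also have $|T-\tau(\eta)|\asymp|y-\eta|$, because $y$ is affine in $T$.

Off $\mathcal U$ we have $g\le-c$, and so $g_\eta\le-c/2$ for all small $\eta$. Since $g_\eta$ is a linear function of $T-\tau(\eta)$ with bounded coefficients, $|T-\tau(\eta)|$ is bounded below there.

Finally, decrease $r$ so that every $|\eta|\le3r$ is small in this sense. The points thereby removed from $\mathcal U$ satisfy $|y-\eta|\ge r$, so all three estimates hold. □

### A.2 Proof of Lemma 2

(a) By strict concavity, the $C^1$ map $z\mapsto\nabla_2f(x,z)$ is injective. Near a point where its rank is maximal, the constant rank theorem shows that this rank is $n$. At such a point $W(x,z)$ is positive definite. Choose $\zeta$ to produce this $z$ in one term of the sum defining $K$. The other terms are positive semidefinite.

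(b) If $|w|=1$, then $w$ is a nonconstant analytic function on a connected manifold. At each $\eta$, some derivative of positive order is therefore nonzero. By compactness, there is an integer $k$ with

$$\sum_{1\le|\alpha|\le k}|D^\alpha w(\eta)|\ge c|w|\qquad(|\eta|\le3r).$$

For $|z|\le1$, the function $w(\eta+sz)$ differs by $O(s^{k+1}|w|)$ from a polynomial in $z$ of degree at most $k$. The nonconstant coefficients of this polynomial have norm at least $cs^k|w|$. Equivalence of norms on such polynomials gives

$$\min_a\int_{B(\eta,s)}(w-a)^2dy\ge cs^{n+2k}|w|^2$$

for small $s$. The gradient estimate follows from the Poincaré inequality on a ball. □

### A.3 Proof of Lemma 5

We use two published facts about a probability measure $\nu$ on $\mathbb R^n$ with a log-concave density.

- For a nonzero polynomial $F$ of degree at most four, $\|F\|_{L^{12}(\nu)}\le C\|F\|_{L^2(\nu)}$ and $\nu\{|F|\le t\|F\|_{L^2(\nu)}\}\le Ct^{1/4}$ for $t>0$, with an absolute constant $C$ (Carbery and Wright [3]).
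- The variance under $\nu$ of the logarithm of its density is at most $n$ (see [5]).

Under $P$, the vector $(x_1,\dots,x_n)$ has density proportional to $s_0^{-1/2}e^{-U}$ on the unit ball, where $s_0=1-\sum_{i\ge1}x_i^2$. Let $\nu$ have density proportional to $e^{-U}$ on the same ball. It is log-concave.

Let $M$ be the median of $s_0$ under $\nu$. Since $s_0$ is concave, Prékopa's theorem shows that $t\mapsto\nu\{s_0\ge tM\}$ is log-concave. This function equals $1$ at $t=0$ and $1/2$ at $t=1$, so

$$\nu\{s_0<tM\}\le1-2^{-t}\le t\qquad(0\le t\le1).$$

It follows that $E_\nu(s_0/M)^{-3/4}\le4$. Also $E_\nu(s_0/M)^{-1/2}\ge1/2$. Thus $dP/d\nu$ is bounded in $L^{3/2}(\nu)$ by an absolute constant, and Hölder's inequality gives

$$E_Ph\le C(E_\nu h^3)^{1/3}\qquad(h\ge0).$$

Apply this to $F^4$ and to the indicator of a small sublevel set of $|F|$. The first fact yields

$$\|F\|_4\le C\|F\|_{L^2(\nu)},\qquad P\{|F|\ge c\|F\|_{L^2(\nu)}\}\ge3/4.$$

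Hence $\|F\|_1\asymp\|F\|_4\asymp\|F\|_{L^2(\nu)}$. The upper bound on $\|FG\|_1$ follows from the Cauchy–Schwarz inequality. The lower bound follows because the events above for $F$ and for $G$ occur together with probability at least $1/2$.

Finally, take $\bar U=E_\nu U$. The second fact gives $\|U-\bar U\|_4\le C\operatorname{Var}_\nu(U)^{1/2}\le C\sqrt n$. □
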